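# Why Do Student Neurons Average? A Short Proof of the Copy-Average Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network with $n$ neurons must compromise when it is fitted to a teacher with $k>n$ neurons. For erf activation, Gaussian inputs and a unit-orthonormal teacher, Şimşek, Bendjeddou, Gerstner and Brea showed that dividing the teacher neurons among the student neurons gives a critical point. They also showed that the best division has $n-1$ copying neurons and one averaging neuron. We give a short, self-contained proof of both statements. In the coordinates $p=w/\sqrt{1+\|w\|^2}$, an averaging neuron is exactly the arithmetic mean of its group of teacher neurons. Criticality then holds because deviations from a mean sum to zero, and a single inequality selects the best division. The argument also proves a uniqueness step that previously rested on numerical integration.

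## 1 Introduction

Consider a shallow "teacher" network with $k$ neurons and a "student" with only $n<k$. A natural way to build the student is to give each of its neurons a separate group of teacher neurons and fit it to that group alone. The neuron copies if its group has one member, and averages otherwise. Şimşek, Bendjeddou, Gerstner and Brea [1] introduced these *copy-average* (CA) configurations. Their main result, which we call the copy-average theorem, has two parts: CA configurations are critical points of the full loss [1, Theorem 4.2], and the best of them consists of $n-1$ copies and one average [1, Theorem 5.5].

Most of the work in [1] goes into identifying the averaging neuron. That proof passes through a constrained problem in norms and correlations, a Lagrange condition, and a criterion on the third derivative of the activation derived from Stein's lemma. It ends with an equation for the norm, whose solution is guessed and verified, and whose uniqueness is checked numerically [1, Appendix G.3]. Further Gaussian integrals give criticality, and an exchange argument gives optimality.

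We avoid separating norm from direction, and instead map each incoming vector into the open unit ball. The contributions are as follows.

- We find all non-trivial critical points of the one-neuron network by taking two scalar products of the stationarity equation (Proposition 4.1).
- We obtain criticality from a cancellation within each group (Theorem 4.2). The same computation shows that the groups must cover the teacher, a condition missing from the statement in [1] (Remark 4.3).
- We determine the best CA configuration, covering or not, by comparing every configuration with one threshold (Theorem 5.2).

These three arguments and the change of coordinates in Section 3 make up the whole proof. No result of [1] is used.

### 1.1 Related Work

The arcsine formula for erf neurons is classical. It follows from Sheppard's formula [2], and it underlies the work of Saad and Solla [3] and Williams [4]. The normalization by $\sqrt{1+\|w\|^2}$ is visible in that formula. Our contribution is to use it as a coordinate system and to observe that averaging becomes linear there.

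Saad and Solla [3] found the averaging solution within a symmetric ansatz. The closest work is [1], to which we owe the statements and the formula for the loss of a CA configuration. We also retain two of its ideas: deducing equal overlaps from the injectivity of a scalar function, and using the positive Taylor coefficients of $\arcsin$. We know of no other proof of the copy-average theorem. Appendix A compares the two proofs.

Şimşek, Bendjeddou and Hsu [5] showed that the normalized average of equiangular teacher vectors is a fixed point for the correlation loss on the sphere. They factor a common derivative out of a sum with equal overlaps, as we do in Theorem 4.2. Arjevani and Vinograd [6] use kernels and symmetry to construct critical points for tensor decomposition. More recent studies of teacher-student landscapes [7, 8] concentrate on ReLU networks.

## 2 Setup

**Networks:** Let $\sigma(t)=\operatorname{erf}(t/\sqrt2)$, and let $v_1,\dots,v_k\in\mathbb R^d$ be orthonormal. The student and the *unit-orthonormal* teacher are
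$$f(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x),\qquad f^*(x)=\sum_{j=1}^k\sigma(v_j\cdot x).$$
The incoming vectors $w_i\in\mathbb R^d$ and outgoing weights $a_i\in\mathbb R$ are unconstrained.

**Loss function:** The loss is
$$L^{n,k}=\mathbb E_{x\sim\mathcal N(0,I_d)}\big[(f(x)-f^*(x))^2\big].$$
Since $\sigma$ is odd, the *sign flip* $(w_i,a_i)\mapsto(-w_i,-a_i)$ of any neuron preserves the loss and maps critical points to critical points. A one-neuron parameter $(w,a)$ is *non-trivial* if $w\ne0$ and $a\ne0$.

**Copy-average configurations:** Choose disjoint non-empty groups $S_1,\dots,S_n\subseteq\{1,\dots,k\}$. Let $S_0$ be the set of unassigned indices, and put $\ell_i=|S_i|$. As in [1], a *CA configuration* is a student in which each $(w_i,a_i)$ is a non-trivial critical point of the one-neuron loss for the teacher $\sum_{j\in S_i}\sigma(v_j\cdot x)$.

## 3 Foundations & Ball Coordinates

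The map
$$p(w)=\frac{w}{\sqrt{1+\|w\|^2}}$$
is a diffeomorphism from $\mathbb R^d$ onto the open unit ball, with inverse $w=p/\sqrt{1-\|p\|^2}$. We may therefore look for critical points and minimizers in the coordinates $(p_i,a_i)$, where $p_i=p(w_i)$. The teacher vectors become $q_j=v_j/\sqrt2$, which are orthogonal with $\|q_j\|^2=\frac12$.

The classical arcsine formula reads
$$\mathbb E\big[\sigma(w\cdot x)\,\sigma(w'\cdot x)\big]=\frac2\pi\arcsin\big(p(w)\cdot p(w')\big).\tag{1}$$
To derive it, let $\xi,\xi'$ be standard Gaussians independent of each other and of $x$. Since $\sigma(t)=\mathbb E\operatorname{sign}(t+\xi)$, the left side equals $\mathbb E[\operatorname{sign}(w\cdot x+\xi)\operatorname{sign}(w'\cdot x+\xi')]$. The two Gaussians in this expression have correlation $\rho=p(w)\cdot p(w')$. By rotational symmetry in the plane, their signs differ with probability $\arccos(\rho)/\pi$, which gives (1).

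Expanding the square in the loss, we obtain
$$H:=\frac\pi2L^{n,k}=\sum_{i,i'}a_ia_{i'}\arcsin(p_i\cdot p_{i'})-2\sum_{i,j}a_i\arcsin(p_i\cdot q_j)+\frac{k\pi}6.\tag{2}$$
For a fixed student, define the *residual*
$$R(z)=\sum_{i=1}^n a_i\arcsin(z\cdot p_i)-\sum_{j=1}^k\arcsin(z\cdot q_j),\qquad\|z\|<1.$$
Differentiating (2) gives
$$\partial_{a_i}H=2R(p_i),\qquad\nabla_{p_i}H=2a_i\,(\nabla R)(p_i).\tag{3}$$

## 4 Copy-Average Critical Points

We first show that a neuron fitted to a group sits at the mean of the group, with outgoing weight equal to the size of the group.

**Proposition 4.1.** *Let $S$ be a group of $\ell\ge1$ teacher neurons. In ball coordinates, the one-neuron loss for the teacher $\sum_{j\in S}\sigma(v_j\cdot x)$ has exactly two non-trivial critical points:*
$$(p,a)=\pm(m,\ell),\qquad m=\frac1\ell\sum_{j\in S}q_j.$$
*In the original coordinates they are*
$$(w,a)=\pm\Big(\frac1{\sqrt{\ell(2\ell-1)}}\sum_{j\in S}v_j,\ \ell\Big).\tag{4}$$

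*Proof.* Let $(p,a)$ be non-trivial. After a sign flip, $a>0$. Put
$$\beta=\arcsin\|p\|^2\in(0,\tfrac\pi2),\qquad\alpha_j=\arcsin(p\cdot q_j)\in(-\tfrac\pi4,\tfrac\pi4),$$
where the second range follows from $|p\cdot q_j|<1/\sqrt2$. By (3), the point is critical if and only if
$$a\beta=\sum_{j\in S}\alpha_j\qquad\text{and}\qquad\frac{a\,p}{\cos\beta}=\sum_{j\in S}\frac{q_j}{\cos\alpha_j}.\tag{5}$$

Suppose that (5) holds. The scalar product of the vector equation with $q_j$ gives $\sin2\alpha_j=(\cos\beta)/a>0$. Since the sine is injective on $(-\frac\pi2,\frac\pi2)$, all $\alpha_j$ equal a single $\alpha>0$. The scalar product with $p$ and the first equation in (5) now give
$$a\tan\beta=\ell\tan\alpha,\qquad a\beta=\ell\alpha.$$
Hence $\tan\beta/\beta=\tan\alpha/\alpha$. The function $\tan t/t$ is strictly increasing on $(0,\frac\pi2)$, because $\tan$ is strictly convex there and vanishes at $0$. So $\alpha=\beta$ and $a=\ell$, and the vector equation becomes $p=m$.

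Conversely, $m\cdot q_j=\|m\|^2=1/(2\ell)$ for all $j\in S$. At $(m,\ell)$ we thus have $\alpha_j=\beta$, and (5) holds. Finally, $w=m/\sqrt{1-1/(2\ell)}$ gives (4). ∎

For $\ell=1$, formula (4) is a copy $\pm(v_j,1)$ of a teacher neuron. Up to sign flips, every CA configuration therefore has the form
$$p_i=m_i:=\frac1{\ell_i}\sum_{j\in S_i}q_j,\qquad a_i=\ell_i\qquad(1\le i\le n).\tag{6}$$

**Theorem 4.2.** *A CA configuration is a critical point of $L^{n,k}$ if and only if its groups cover the teacher, that is, $\ell_1+\dots+\ell_n=k$.*

*Proof.* Assume the form (6), and let $z$ be one of $m_1,\dots,m_n$. On each group $S_i$, the product $z\cdot q_j$ takes a single value $t_i$: it is $1/(2\ell_i)$ if $z=m_i$, and $0$ otherwise. Averaging over the group gives $z\cdot m_i=t_i$ as well. The joint contributions of student neuron $i$ and its group to $R(z)$ and to $\nabla R(z)$ are therefore
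$$(\ell_i-|S_i|)\arcsin t_i=0\qquad\text{and}\qquad\frac1{\sqrt{1-t_i^2}}\Big(\ell_im_i-\sum_{j\in S_i}q_j\Big)=0.$$
Only the unassigned teacher vectors remain, and they are orthogonal to $z$. Thus
$$R(z)=0,\qquad\nabla R(z)=-\sum_{j\in S_0}q_j.$$
By (3) and the linear independence of the $q_j$, the configuration is critical exactly when $S_0$ is empty. ∎

**Remark 4.3.** The definition preceding [1, Theorem 4.2] allows $\ell_1+\dots+\ell_n<k$, but the proof there accounts only for teacher neurons that belong to a group. The covering condition cannot be dropped. For example, with $n=1$, $k=2$ and $(w,a)=(v_1,1)$, direct differentiation gives
$$\nabla_wL^{1,2}=-2\,\mathbb E[\sigma'(\xi)]\,\mathbb E[\xi\sigma(\xi)]\,v_2=-\tfrac2\pi v_2\ne0.$$
Theorem 4.2 thus proves the statement of [1] in every case in which it holds.

## 5 Approximation Error

Substituting (6) into (2), and using the orthogonality of different groups, gives the loss of any CA configuration:
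$$H=\frac{k\pi}6-\sum_{i=1}^n\ell_i^2\arcsin\frac1{2\ell_i}.\tag{7}$$

### 5.1 One-Neuron Network

By (7), a single neuron that averages all $k$ teacher neurons has loss $L^{1,k}=\Lambda(k)$, where
$$\Lambda(k):=\frac k3-\frac{2k^2}\pi\arcsin\frac1{2k}.$$
No other single neuron does better, as stated in [1, Corollary 5.2].

**Proposition 5.1.** *The global minimum of $L^{1,k}$ is $\Lambda(k)$. It is attained exactly at the two points (4) with $S=\{1,\dots,k\}$.*

The proof uses the inequalities of Jensen and Cauchy–Schwarz. It is not needed for the next theorem, so we give it in Appendix B.

### 5.2 Multi-Neuron Network

If $\arcsin$ were linear, (7) would be the same for all covering configurations. The nonlinear remainder therefore decides the comparison, and a copy gains at least twice as much from it as any average does.

**Theorem 5.2.** *Let $1\le n<k$. Among all CA configurations, covering or not, the loss is minimal exactly when the group sizes are $1,\dots,1,k-n+1$ in some order. Up to sign flips and permutations of student and teacher neurons, the minimizer is*
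$$(w_i,a_i)=(v_i,1)\quad(i<n),\qquad(w_n,a_n)=\Big(\frac{v_n+\dots+v_k}{\sqrt{\ell(2\ell-1)}},\ \ell\Big),$$
*where $\ell=k-n+1$. Its loss is $\Lambda(\ell)$.*

*Proof.* For $s\ge1$ put
$$e(s)=s^2\arcsin\frac1{2s}-\frac s2,\qquad\delta=e(1)=\frac\pi6-\frac12<\frac12.$$
The Taylor series of $\arcsin$ expresses $e(s)$ as a combination of $s^{-1},s^{-3},\dots$ with positive coefficients. Hence
$$0<e(s)\le\delta/s.$$
Since $\ell_1+\dots+\ell_n=k-\ell_0$, equation (7) becomes
$$H=k\delta-G,\qquad G:=\sum_{i=1}^ne(\ell_i)-\frac{\ell_0}2.$$
The sizes $1,\dots,1,\ell$ give $G=(n-1)\delta+e(\ell)>(n-1)\delta$. Every other choice falls into one of two cases.

- Some teacher neuron is unassigned. Then $G\le n\delta-\frac12<(n-1)\delta$.
- Two groups have size at least $2$. Then $G\le(n-2)\delta+\frac\delta2+\frac\delta2=(n-1)\delta$.

In both cases the loss is strictly larger. The parameters and the minimal loss follow from (4) and (7). ∎

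The groups of the minimizer cover the teacher, so it is a critical point by Theorem 4.2. This completes the proof of the copy-average theorem.

## 6 Conclusion & Future Directions

In ball coordinates, an erf network is a collection of weighted points, and a copy-average student replaces each group of teacher points by its total weight placed at its mean. The damped norm $1/\sqrt{2\ell-1}$ found in [1, 3] is the norm of this mean after mapping back to weight space.

For covering groups, the cancellation in Theorem 4.2 only requires each mean to have a constant scalar product with the members of each group. The points (6) are therefore also critical for equiangular unit teacher vectors. It would be interesting to know which division is best in that setting. We have not addressed the conjecture of [1] that the best CA configuration is a global minimum when $n/k$ is small, but the form (2) of the loss may be a useful starting point.

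## References

[1] B. Şimşek, A. Bendjeddou, W. Gerstner and J. Brea. Should under-parameterized student networks copy or average teacher weights? *Advances in Neural Information Processing Systems* 36, 2023. arXiv:2311.01644.

[2] W. F. Sheppard. On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A* 192:101–167, 1899.

[3] D. Saad and S. A. Solla. On-line learning in soft committee machines. *Physical Review E* 52:4225–4243, 1995.

[4] C. K. I. Williams. Computing with infinite networks. *Advances in Neural Information Processing Systems* 9, 295–301, 1996.

[5] B. Şimşek, A. Bendjeddou and D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. *AISTATS*, 2025. arXiv:2411.08798.

[6] Y. Arjevani and G. Vinograd. Symmetry & critical points for symmetric tensor decomposition problems. arXiv:2306.07886, 2023.

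[7] J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

[8] K. J. Sandbrink, F. Martinelli, A. van Meegen, W. Gerstner and J. Brea. Teacher geometry shapes learnability in teacher-student networks. arXiv:2609.09595, 2026.

## Appendix A: Further Comparison to Literature

| Step | Proof in [1] | Proof here |
|---|---|---|
| Direction of the averaging neuron | Constrained reformulation, span result, Lagrange condition, and two lemmas based on Stein's identity (Appendices D, F, G.1, G.2) | Scalar product of (5) with $q_j$ |
| Its norm and outgoing weight | Solution guessed and verified, with uniqueness by numerical integration (Appendix G.3) | Scalar product of (5) with $p$, and monotonicity of $\tan t/t$ |
| Criticality | Case analysis of Gaussian integrals, Stein's lemma, and evaluation of $\mathbb E[\sigma'(r\xi)]$ (Appendix E) | $\ell_im_i=\sum_{j\in S_i}q_j$ |
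| Best group sizes | Monotonicity and convexity estimates, then repeated exchanges (Appendix E) | $0<e(s)\le\delta/s$ |

The paper [1] also contains one-neuron results for other activations. We reprove its general alignment theorem in Appendix C. We do not revisit its results specific to ReLU, softplus, sigmoid or tanh.

## Appendix B: The One-Neuron Optimum

*Proof of Proposition 5.1.* Take any $(p,a)$ with $\|p\|<1$. Put
$$s=\|p\|^2,\qquad t_j=p\cdot q_j,\qquad\beta=\arcsin s,\qquad\beta_*=\arcsin\frac1{2k}.$$
Orthogonality gives $\sum_jt_j^2\le s/2<\frac12$. The function $y\mapsto\arcsin\sqrt y$ has derivative $1/(2\sqrt{y(1-y)})$, so it is increasing and concave on $[0,\frac12]$. Therefore
$$\Big|\sum_j\arcsin t_j\Big|\le k\arcsin\sqrt{s\cdot\frac1{2k}}\le k\sqrt{\beta\beta_*}.$$
The first step is Jensen's inequality for the numbers $t_j^2$. The second is the Cauchy–Schwarz inequality for the power series of $\arcsin$, whose coefficients are non-negative. By (2),
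$$H\ge a^2\beta-2|a|k\sqrt{\beta\beta_*}+\frac{k\pi}6\ge\frac{k\pi}6-k^2\beta_*=\frac\pi2\Lambda(k).$$
By (7), the two points (4) attain this value. Any minimizer is critical, and it is non-trivial because trivial parameters have $H=k\pi/6$. By Proposition 4.1 it is one of these two points. ∎

## Appendix C: General Activation Functions

The following is [1, Theorem 5.1]. It is not used above. The multiplier argument is that of [1], shortened by working directly on a sphere in weight space.

Let $\sigma$ now be a general activation with finite loss. Put $g_r(u)=\mathbb E[\sigma(rX)\sigma(Y)]$, where $X,Y$ are jointly Gaussian and standard, with correlation $u$.

**Proposition C.1.** *Suppose that $g_r'(u)>0$ and $u\,g_r''(u)<g_r'(u)$ for all $r>0$ and $|u|<1$. Then every non-trivial critical point $(w,a)$ of $L^{1,k}$ satisfies*
$$\frac w{\|w\|}=\pm\frac1{\sqrt k}\sum_{j=1}^kv_j.$$

*Proof.* Put $r=\|w\|$, $y=w/r$, $g=g_r$ and $u_j=y\cdot v_j$. For fixed $r$ and $a$, the loss is a constant minus $2aF(y)$, where $F(y)=\sum_jg(y\cdot v_j)$. So $y$ is a critical point of $F$ on the unit sphere.

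If all $|u_j|<1$, this means that $\sum_jg'(u_j)v_j=\lambda y$ for some $\lambda$. Since $g'>0$, we have $\lambda\ne0$. Hence $y$ lies in the span of the $v_j$, and every $u_j=g'(u_j)/\lambda$ has the sign of $\lambda$. By the second hypothesis, $g'(u)/u$ is strictly decreasing on each of $(-1,0)$ and $(0,1)$. The $u_j$ are therefore equal, and $\|y\|=1$ gives the claim.

Otherwise $y=\pm v_1$ after relabeling, which is the claim if $k=1$. If $k\ge2$, the curve $y(t)=y\cos t+v_2\sin t$ satisfies
$$F(y(t))-F(y(-t))=g(\sin t)-g(-\sin t)=2g'(0)t+o(t).$$
Since $g'(0)>0$, this contradicts criticality. ∎
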